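# Anonymous and Local Strategies in Timed Network Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed network congestion game, players cross a graph whose edges are open at given dates, and pay for the congestion they meet. Goeminne, Markey and Sankur showed that, in discrete time, exponential space suffices to decide whether some pure Nash equilibrium satisfies given constraints on the costs. Their players see the position of every other player by name, so a deviator is recognized at once.

We study how far this assumption can be weakened, with all numbers written in binary. If the players see only the load of every vertex, the exponential-space bound survives and is optimal: the problem is EXPSPACE-complete. If each player sees only the load of their own vertex, the problem is 2NEXPTIME-complete, already for a fixed number of players. Both lower bounds hold for symmetric games with affine costs. When the number of players is part of the input, they also hold for deciding whether the price of stability is 1.

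## 1 Introduction

**Network congestion games** describe selfish agents who choose routes and pay for each resource according to its load [Ros73]. In the timed version [AGK17], edges can be crossed only at certain dates, and players pay for the time spent in vertices. The basic algorithmic question is which costs can arise in a Nash equilibrium. It includes computing the prices of anarchy and stability, which compare the worst and the best equilibrium with the social optimum.

**Non-blind strategies.** Classically a strategy is *blind*: it is a route fixed in advance. Goeminne, Markey and Sankur [GMS22], following [BMSS20], let strategies react to the history. Threats then sustain new equilibria, which can be better than all blind ones. They decide the constrained existence of an equilibrium in EXPSPACE, by comparing each player's cost with the worst punishment that the others can inflict on that player. They also remark that the players need not see actions, because the positions of all players already reveal who deviated.

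**Anonymous and local strategies.** Users of a network rarely know that much. A traffic map shows how many users are in each place, but not who they are. Without a map, users know only the congestion that they experience. We call the corresponding strategies *anonymous* and *local*. Both classes lie between blind and unrestricted strategies. In both, a deviation can be noticed while its author remains unknown.

**Our contributions.** We determine the complexity of constrained existence for both classes, in discrete time and with numbers in binary.

- For anonymous strategies it is EXPSPACE-complete. So the bound of [GMS22] extends to players who cannot name the deviator, and there it cannot be improved.
- For local strategies it is 2NEXPTIME-complete, even with 131 players. So the bound does not extend this far, unless EXPSPACE = 2NEXPTIME.

The lower bounds use symmetric games with affine weights, and one constraint on the total cost. With the number of players in the input, they carry over to the price of stability. They carry over to the price of anarchy under Turing reductions. We claim no lower bound for unrestricted strategies, since our reductions exploit what the players do not see.

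In the first reduction, the deviator hides in an exponentially large crowd. The costs that the suspects have accumulated serve as a memory of exponential size. In the second, two teams each see half of the deviator's route, and their answers must fit together into a tiling of doubly exponential size.

**Related works.** The closest results are the EXPSPACE algorithms of [BMSS20, GMS22], which come without lower bounds for equilibria. The social optimum is NP-hard in the untimed model [BMSS20]. Best responses and social optima are PSPACE-complete with resettable clocks [AGK18].

Our two kinds of observation are the analogues of public and private monitoring in repeated congestion games, for which Scarsini and Tomala [ST12] prove a partial folk theorem; see also [TZ09]. Tracking suspects is due to [BBMU15], and Bouyer [Bou18] extends it to games with a public signal. Our first upper bound follows that idea.

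Teams with private information are a classical source of hardness [PR79]. Berwanger and van den Bogaard [BB15] encode tilings by chains of indistinguishable plays. In those models the reduction chooses what each player observes. Here the observations are imposed, all players have the same moves, and everybody may wait.

We also borrow the comparison of reads with writes from memory checking [BEG+94], the clause-versus-variable test from two-prover games [FRS94], and the network of Braess [Bra68]. Lemma 6 is in the spirit of word reconfiguration [Wro18].

## 2 Preliminaries

### 2.1 Timed network congestion games

**Timed networks.** A *timed network* is a directed graph $(V,E)$ with the following labels.

- Each vertex $v$ has a non-decreasing *weight* $\mathrm{wgt}(v)$ from positive integers to positive integers.
- Each edge has a *guard*, which is a finite union of intervals of $\mathbb N$. We write $[t]$ for $[t,t]$.

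As in [BMSS20], weights are piecewise affine and all numbers are in binary. A network is *affine* if every weight has the form $x\mapsto \mu x+\nu$ with $\mu,\nu\in\mathbb N$.

A *trajectory* is a sequence of vertices $(v_t)_{t\ge0}$ such that, for each $t$, either $v_{t+1}=v_t$ or $(v_t,v_{t+1})$ is an edge whose guard contains $t+1$.

**Timed network games.** A *timed network game* (TNG) adds $n$ players, each with a source and a target. The input gives, in binary, the number of players for each source-target pair. The game is *symmetric* if there is only one pair $(\mathrm{src},\mathrm{tgt})$. Following [GMS22], we assume that each player can reach their target, and that each vertex can be left at arbitrarily late dates.

A *play* gives each player a trajectory from their source. Its *load vector* $\ell_t$ counts the players in each vertex at date $t$. A player with trajectory $(v_t)$ pays $\mathrm{wgt}(v_t)(\ell_t(v_t))$ for every date $t$ before the first visit to their target. The *social welfare* $\mathrm{SW}$ is the sum of the players' costs. Its minimum is the *social optimum* $\mathrm{SO}$.

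In [GMS22], a player announces an edge and a date, and may revise the announcement whenever somebody moves. This amounts to deciding at each date whether to move or to wait. We use the latter form, so that the end of a round is not itself a signal.

**Strategies.** A strategy chooses $v_{t+1}$ from the player's own past $v_0,\dots,v_t$ and from observations.

- An *anonymous* strategy observes $\ell_0,\dots,\ell_t$.
- A *local* strategy observes $\ell_0(v_0),\dots,\ell_t(v_t)$.

Strategies are deterministic. They are defined on all sequences of observations, including impossible ones. Different players may use different strategies.

A profile is a *Nash equilibrium* if no player pays less by following another trajectory while the others keep their strategies. This covers deviations to arbitrary strategies, since each of them produces a single trajectory.

### 2.2 Studied problems

Fix one of the two classes of strategies. The following problems are those of [GMS22], restricted to equilibria in that class.

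**Problem 1 (Constrained existence).** Given a TNG and linear constraints on the players' costs, does some equilibrium satisfy them?

**Problem 2 (Price of stability).** Given a TNG and $x\in\mathbb Q$, does some equilibrium have $\mathrm{SW}\le x\cdot \mathrm{SO}$?

**Problem 3 (Price of anarchy).** Given a TNG and $x\in\mathbb Q$, does every equilibrium have $\mathrm{SW}\le x\cdot \mathrm{SO}$?

The constraints may be encoded in any way that can be evaluated in exponential time. Our lower bounds use a single bound on $\mathrm{SW}$.

**Theorem 1.**

1. *For anonymous strategies, Problems 1 and 2 are EXPSPACE-complete. Problem 3 is in EXPSPACE, and is EXPSPACE-hard under polynomial-time Turing reductions.*
2. *For local strategies, Problems 1 and 2 are 2NEXPTIME-complete. Problem 3 is in co-2NEXPTIME, and is hard for this class under polynomial-time Turing reductions.*

*All lower bounds hold for symmetric affine games whose target cannot be left, with $x=1$ in Problem 2. For local strategies, those for Problems 1 and 3 hold with 131 players.*

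The upper bounds are Proposition 2. The lower bounds follow by combining Proposition 3 with Propositions 5 and 7.

## 3 Computation of Nash equilibria and punishments

### 3.1 Upper bounds

**Proposition 2.** *For anonymous strategies, Problems 1–3 are in EXPSPACE. For local strategies, Problems 1 and 2 and the complement of Problem 3 are in 2NEXPTIME.*

*Proof.* Let $g$ be the largest constant in the guards, and let $H=(g+|V|+1)\max_v \mathrm{wgt}(v)(n)$. Every player has a trajectory that costs at most $H$ whatever the others do. Each time unit costs at least 1, so only the first $H$ steps matter. Both $H$ and $n$ are at most exponential.

For anonymous strategies we use an alternating machine. It guesses a cost vector $(x_i)\in[0,H]^n$ that satisfies the constraints. For $t=1,\dots,H$, it existentially chooses a legal next position $\pi_t(j)$ for every player $j$, and then universally chooses a load vector $\ell_t$. It finally makes two checks.

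- If every $\ell_t$ is the load vector of $\pi_t$, then in $\pi$ each player $i$ reaches their target at cost $x_i$.
- Suppose that replacing the trajectory of player $i$ in $\pi$ by another one produces the loads $\ell$ up to a date when $i$ reaches their target. Then this trajectory costs at least $x_i$.

The trajectory in the second check is determined by $i$, $\pi$ and $\ell$, so the machine runs in exponential time.

An anonymous profile yields existential choices through $\pi_{t+1}(j)=\sigma_j(\pi_{\le t}(j),\ell_{\le t})$. Conversely, existential choices are functions of past loads, and so yield an anonymous profile. The two checks say that this profile is an equilibrium with costs $(x_i)$. Alternating exponential time equals EXPSPACE [CKS81].

For local strategies, we guess the table of every strategy up to date $H$ and try all $n|V|^H$ deviations. This takes doubly exponential time.

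Finally, $\mathrm{SO}$ is computable in exponential space [GMS22]. Once it is known, Problem 2 and the complement of Problem 3 are instances of Problem 1. ∎

### 3.2 Transformation of punishment problems into games

A *punishment instance* consists of an affine network $\mathcal N$, three distinct vertices $m,d,f$, and integers $n\ge2$ and $T,C\ge1$. We require that:

- all guards lie in $[1,T]$;
- the edges into $f$ have guard $[T]$;
- a player who is alone can go from $d$ to $f$ at cost less than $C$.

Take $n'$ players, with $1\le n'\le n$. One of them, the *deviator*, starts in $d$ and follows any trajectory. The others start in $m$ and follow their strategies. They are not told who the deviator is, and their own costs are irrelevant. The deviator *wins* if she reaches $f$ at cost less than $C$.

A profile of $n'$ strategies *punishes* if no choice of deviator and trajectory wins. For a given class of strategies, the instance is *positive* if some profile with $n'=n$ punishes. It is *negative* if no profile with $n'\le n$ punishes.

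**Proposition 3.** *Fix either class of strategies. From a punishment instance that is positive or negative, one can build in polynomial time integers $x_1,x_2$ and symmetric affine TNGs $\mathcal G_1,\mathcal G_2$, whose targets cannot be left, such that the following are equivalent:*

1. *the instance is positive;*
2. *$\mathcal G_1$ has an equilibrium with $\mathrm{SW}\ge x_1$;*
3. *$\mathcal G_2$ has an equilibrium with $\mathrm{SW}\le x_2$.*

*Moreover, $\mathcal G_1$ has $n$ players and $x_2$ is the social optimum of $\mathcal G_2$. Positivity can also be decided in polynomial time with an oracle for Problem 3 on $\mathcal G_1$.*

In both games the intended play avoids $\mathcal N$, and $n$ players meet in a vertex $s$. Any of them can slip away to $d$. The others then see that the load of $s$ is $n-1$, and can pursue through $m$. In $\mathcal G_2$, the network $\mathcal N$ is the bridge of a Braess network, which makes the intended play socially optimal. The proof is in Appendix A.

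In the next two sections, the weight of each vertex is a large constant $\omega$ plus an *excess*, which may be negative. A deviator who reaches $f$ pays $\omega T$ plus her total excess. Excesses that we do not specify are 0.

## 4 Lower bound: anonymous strategies

### 4.1 Transformation into a covering game

A *controller* has states in $\{0,1\}^k$, an initial state $q_0$, a CNF formula $\varphi(q,q')$ and a length $\tau$ in binary. A *run* is a sequence of at most $\tau$ steps from $q_0$, each of which satisfies $\varphi$. Six of the bits are flags, and we require the following of all runs.

- At most one of `listen`, `door` and `booth` is set in each state. None of them is set in $q_0$ or $q_\tau$.
- Each maximal block of `booth` states directly follows a `door` state, and each `door` state starts such a block. The block is an *item*, and its length is the *size* of the item.
- Exactly one of `heard`$_0$ and `heard`$_1$ is set directly after a `listen` state. Neither is set elsewhere.
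- The flag `accept` can be set only in $q_\tau$. In that case the run *accepts*.

A *policy* maps each $y=y_0\dots y_{\tau-1}\in\{0,1\}^\tau$ to a run $q_0\dots q_\tau$. The state $q_t$ may depend only on $y_0,\dots,y_{t-1}$. If $q_t$ listens, then $q_{t+1}$ must set `heard`$_{y_t}$.

**Lemma 4.** *Let $\mathcal L\in$ EXPSPACE. From a word $w$, one can compute in polynomial time a controller and integers $N\ge2$ and $M\ge 1$ with the following properties.*

1. *If $w\in\mathcal L$, there is a policy whose runs all accept, and whose items can be assigned to $N$ bins so that each bin receives total size $M$. The bin of an item depends only on the run up to its `door` state.*
2. *Suppose that all runs of some policy accept, and that each of them contains $N$ disjoint sets of items of total size at least $M$ each. Then $w\in\mathcal L$.*

The controller simulates an alternating machine, but it cannot store the tape, so it guesses what it reads. The bins can be covered only if every read matches a write.

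### 4.2 Construction of the network

The bins will be players, and an item will be time spent in a slightly dearer vertex. The difficulty is that the deviator may refuse her items. The following example shows why she will not.

*Example.* Suppose that $N+2$ players, including the deviator, must split between two exits $X$ and $W$. The deviator must meet at least one other player in $X$, and at least $N-1$ in $W$. If her name is known, the others can put one player in $X$ and $N$ in $W$. If everyone is a suspect, they must assign two players to $X$ and $N$ to $W$. A deviator assigned to $W$ then meets only $N-1$ others there. So she has a reason to remain hidden.

Let
$$n=N+2+k,\quad T_1=\tau+3,\quad T=T_1+4,\quad K=T+M,\quad \omega=4Kn,\quad C=\omega T.$$
The deviator wins if she reaches $f$ with negative total excess.

A *gate of threshold $r$* is a vertex with excess $K(2(x-r)-1)$ at load $x$. This is at least $K$ if the deviator meets $r$ or more other players there, and at most $-K$ otherwise. An *expensive* vertex has excess $2KnT$.

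Besides $m$, $d$ and $f$, there is a vertex $o$ with an edge $o\to f$ guarded by $[T]$. The rest of the network has four parts.

**The triangle.** Let $\Delta=\{p,a,b\}$, where $b$ has excess 1. The edges $m\to p$ and $d\to p$ have guard $[1]$. All edges between distinct vertices of $\Delta$ are present with guard $[4,T_1]$, *except* $p\to b$.

**The registers.** For each bit $j$ of the controller, register $j$ has expensive vertices $(j,\theta,u,u')$ with $\theta,u,u'\in\{0,1\}$. These record a phase, a previous value and a current value. There are edges
$$(j,\theta,u,u')\to(j,1-\theta,u',u'')$$
with guard $[4,T_1]$. There is an edge from $p$ to $\iota_j=(j,0,0,q_0(j))$ with guard $[2,3]$. We write $\langle j=c\rangle$ for the set of vertices of register $j$ whose current value is $c$.

**The exits.** Exits are entered at date $T_1+1$, and left towards $o$ at date $T_1+2$.

- $X$ is a gate of threshold 1, entered from $\Delta$.
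- $W$ has excess $K(x-N)-M$, and is entered from $\Delta$.
- For each $j$, $Z_j$ is a gate of threshold 1, entered from $\Delta$ and from register $j$. In the register of `accept`, only the vertices with current value 1 have this edge.

**The tests.** A *test* $(F,S,r)$ is given by two sets of vertices and a threshold. It has four private vertices $c,c',e,g$, where $e$ is expensive and $g$ is a gate of threshold $r$. Its edges are
$$F\to c\to c'\to g\to o\qquad\text{and}\qquad S\to e\to g.$$
The edges from $F$ have guard $[4,T_1]$, and the others have guard $[5,T-1]$. The deviator *calls* the test by entering $c$. The players in $S$ then have just enough time to meet her in $g$.

| Test | $F$ | $S$ | $r$ |
|---|---|---|---|
| (T1), for each clause of $\varphi$ | $\Delta$ | register vertices whose previous or current value satisfies a literal of the clause | 1 |
| (T2), for all $j\ne j'$ | $\Delta$ | phase 0 of register $j$ and phase 1 of register $j'$ | 1 |
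| (T3) | $\Delta$ | $\{p\}$ | $N$ |
| (T4) | $\Delta$ | $\{p,b\}\cup\langle\mathtt{door}=1\rangle$ | $N+1$ |
| (T5) | $\Delta$ | $\{p,a\}\cup\langle\mathtt{booth}=1\rangle$ | $N+1$ |
| (T6) | $\{p\}$ | $\langle\mathtt{heard}_1=0\rangle$ | 1 |
| (T7) | $\{a\}$ | $\langle\mathtt{heard}_0=0\rangle$ | 1 |

The network is affine and has polynomial size. A lone player wins through $X$, so this is a punishment instance.

**Proposition 5.** *For anonymous strategies, this instance is positive if $w\in\mathcal L$, and negative otherwise.*

The proofs of Lemma 4 and Proposition 5 are in Appendix B.

## 5 Lower bound: local strategies

### 5.1 Transformation into a formula on a grid

**Tilings.** A tile system is a finite set of tiles, with horizontal and vertical compatibility relations and an origin tile that must be placed at $(0,0)$. We use the following standard fact. For every $\mathcal L\in$ 2NEXPTIME, one can compute from $w$ in polynomial time a tile system and an integer $L\ge1$ in binary such that:

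- if $w\in\mathcal L$, then $\mathbb N^2$ can be tiled;
- if $w\notin\mathcal L$, then $[0,2^L]^2$ cannot be tiled.

This is the usual origin-constrained encoding of computations (see [BGG97]). It is applied to a machine that writes $w$, runs a nondeterministic machine for $\mathcal L$, and then continues forever exactly when that run accepts.

**The formula.** For $z\in\mathbb N^2$, *block* $z$ consists of the nine points $2z+\delta$ with $\delta\in\{0,1,2\}^2$. Every point carries one Boolean variable for each *name* $v$ in a polynomial-size set. Within a block, variables are denoted $(\delta,v)$.

Start with one name for each tile. Let $\Phi$ be a set of clauses saying that each point of a block has exactly one tile, and that neighbours in the block are compatible. Let $\Phi_0$ say that the point $\delta=(0,0)$ has the origin tile. Split long clauses into clauses of at most three literals. The auxiliary variables are placed at the centre of the block, which belongs to no other block.

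Finally, replace each name $v$ by three copies $v^1,v^2,v^3$, of *types* 1, 2 and 3. The $i$-th literal of each clause uses type $i$. At each of the nine points, add to $\Phi$ the clauses $\neg v^i\vee v^{i'}$ for all $v$ and all $i\ne i'$. The literals of every clause now have distinct types.

The clauses of $\Phi$ *apply* to every block, and those of $\Phi_0$ apply to block $(0,0)$. If $w\in\mathcal L$, some assignment satisfies all applicable clauses. Otherwise, no assignment does so on the blocks $z\in[0,2^L]^2$.

**Chains.** A player who meets the deviator knows her vertex. So the network cannot keep a secret from that player, such as which point of a block will be tested. We therefore build the block and the point in alternating steps.

A *chain* is a sequence $z_0=(0,0),z_1,z_2,\dots$ with $z_{i+1}\in2z_i+\{0,1,2\}^2$. Thus $z_{i+1}$ is a point of block $z_i$. The term $z_i$ can take exactly the values in $[0,2^{i+1}-2]^2$. Team A will see the even terms, and team B the odd terms.

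**Lemma 6.** *Two chains with the same length and the same last term can be transformed into each other, through chains, by changing one interior term at a time.*

Terms are communicated through 64 *letters*. Let $\lambda(0)=0$. For $x>0$, let $\lambda(x)\in\{1,\dots,7\}$ be congruent to $x$ modulo 7. Apply $\lambda$ to pairs componentwise. For a letter $l$, let $l\cdot\delta=\lambda(2l+\delta)$, so that $\lambda(2z+\delta)=\lambda(z)\cdot\delta$.

We have $z_1=\lambda(z_1)$ and $z_{i+2}-4z_i\in[0,6]^2$. Hence the letters of the odd terms determine the odd terms, and likewise for the even terms.

**Questions.** The six *value exits* are the pairs $(i,\beta)\in\{1,2,3\}\times\{0,1\}$. The exit $(i,\beta)$ *falsifies* a clause if the clause has a literal of type $i$ that is false when its variable equals $\beta$.

A *B-question* is a pair $(l,c)$, where $l$ is a letter and either $c\in\Phi$, or $c\in\Phi_0$ and $l=(0,0)$. An *A-question* is a pair $(l,v)$ of a letter and a name, or a value exit. The A-questions that *follow* $(l,c)$ are:

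- the pairs $(l\cdot\delta,v)$, for the variables $(\delta,v)$ of $c$;
- the value exits that do not falsify $c$.

### 5.2 Construction of the network

Let $n=131$ and $T_0=n+4L$. Give each question $q$ its own date $t_q>T_0$. These dates are at least 2 apart, and the B-questions come first. Let
$$T_1=1+\max_q t_q,\quad T=100\,T_1,\quad G=300\,T,\quad \omega=2G+100,\quad C=\omega T+200.$$
The deviator wins if she reaches $f$ with total excess below 200.

**The posts.** Team A has 65 *posts*: one vertex $(A,l)$ for each letter $l$, and a vertex $x_A$. Team B has posts $(B,l)$ and $x_B$. Every post has excess $G(x-2)$ at load $x$, with an extra 100 for $x_A$ and $x_B$.

**The lobby.** The vertices $m,m'$ have excess $x$. They are joined in both directions with guard $[1,n]$. Both have an edge to every post, with guard $[n+1]$.

**The main route.** Each post $(A,l)$ or $(B,l)$ has a *buffer*, written $[A,l]$ or $[B,l]$. There is an edge $d\to[A,(0,0)]$ with guard $[1]$. With guard $[n+1,T_0]$, there are edges from these posts to their buffers, and edges
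$$[A,l]\to(B,l\cdot\delta),\qquad [B,l]\to(A,l\cdot\delta).$$

Each question $q$ has a vertex $\langle q\rangle$. For each B-question $q=(l\cdot\delta,c)$ and each A-question $q'$ that follows it, these edges are open at the dates shown:
$$[A,l]\xrightarrow{t_q}x_B\xrightarrow{t_q+1}\langle q\rangle\xrightarrow{t_{q'}}x_A\xrightarrow{t_{q'}+1}\langle q'\rangle .$$

**The hub.** The vertex $h$ has excess 300. It is entered from $d$ with guard $[1]$, and from every post with guard $[n+2,T_1+1]$. It leads to every post with guard $[n+1,T_1]$, and to $f$ with guard $[T]$.

**The rooms.** Each team has two *rooms* of excess $300+x$. They are joined in both directions with guard $[T_1+2,T-2]$. Every post of the team leads to the team's first room with guard $[T_1+1]$.

**The exits.** Exits are entered at date $T-1$, and lead to $f$ at date $T$. An exit of threshold $r$ has excess $x-r-1$.

| Exit | Threshold | Entered from |
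|---|---|---|
| $(i,\beta)$ | 1 | all rooms, $\langle(i,\beta)\rangle$, and $\langle(l,v)\rangle$ for $v$ of type $i$ |
| $o_A$ | 64 | the rooms of A, and all $\langle(l,v)\rangle$ |
| $o'_A$ | 65 | the rooms of A, and all $\langle(i,\beta)\rangle$ |
| $o_B$ | 60 | the rooms of B, and $\langle q'\rangle$ for all A-questions $q'$ |

The network is affine and has polynomial size. A lone player wins by visiting one post from the hub, so this is a punishment instance.

**Proposition 7.** *For local strategies, this instance is positive if $w\in\mathcal L$, and negative otherwise.*

From the hub the deviator can visit any post at any time. This pins one player to each post, so the teams cannot communicate. The exits then compare one literal, chosen by B, with one value, chosen by A. The proofs of Lemma 6 and Proposition 7 are in Appendix C.

*Remark.* In positive instances, our strategies read loads only in $s$, the lobby, the posts and the rooms. All these vertices have strictly increasing weights. The lower bounds for local strategies therefore also hold if the players observe only their own trajectory and their own payments.

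## References

[AGK17] G. Avni, S. Guha, O. Kupferman. Timed network games. MFCS 2017.

[AGK18] G. Avni, S. Guha, O. Kupferman. Timed network games with clocks. MFCS 2018. arXiv:1808.04882.

[BB15] D. Berwanger, M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131.

[BBMU15] P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.

[BEG+94] M. Blum, W. Evans, P. Gemmell, S. Kannan, M. Naor. Checking the correctness of memories. *Algorithmica* 12, 1994.

[BGG97] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[BMSS20] N. Bertrand, N. Markey, S. Sadhukhan, O. Sankur. Dynamic network congestion games. FSTTCS 2020. arXiv:2009.13632.

[Bou18] P. Bouyer. Games on graphs with a public signal monitoring. FoSSaCS 2018. arXiv:1710.07163.

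[Bra68] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.

[CKS81] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.

[FRS94] L. Fortnow, J. Rompel, M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134, 1994.

[GMS22] A. Goeminne, N. Markey, O. Sankur. Non-blind strategies in timed network congestion games. arXiv:2207.01537, 2022.

[PR79] G. Peterson, J. Reif. Multiple-person alternation. FOCS 1979.

[Ros73] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

[ST12] M. Scarsini, T. Tomala. Repeated congestion games with bounded rationality. *International Journal of Game Theory* 41, 2012.

[TZ09] M. Tennenholtz, A. Zohar. Learning equilibria in repeated congestion games. AAMAS 2009.

[Wro18] M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences* 93, 2018.

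## A Proofs of Section 3

We prove Proposition 3. In both games, weights that we do not specify are 1. Every vertex other than $\mathrm{tgt}$ gets an edge to a sink, with guard $[T+5,\infty)$. The sink and $\mathrm{tgt}$ have only self-loops. The standing assumptions on TNGs then hold.

### A.1 The game $\mathcal G_1$

Delay the guards of $\mathcal N$ by 2, double its weights, and let $\mathrm{tgt}=f$. Put $U=n(n+2C-1)$ and $K=U^2$. Add three vertices: $\mathrm{src}$ of weight $K$, $s$ of weight $x+2C-1$, and $s'$ of weight $n$. Add the following edges.

- $\mathrm{src}\to s$ and $\mathrm{src}\to s'$, with guard $[1]$.
- $s\to\mathrm{tgt}$, $s\to m$ and $s'\to d$, with guard $[2]$.

There are $n$ players. In the *intended play* they all follow $\mathrm{src},s,\mathrm{tgt}$, and each pays $C^*=K+n+2C-1$. Let $x_1=nC^*$.

This route never costs more than $C^*$. So in an equilibrium with $\mathrm{SW}\ge x_1$, everyone pays exactly $C^*$. A route through $s'$ costs $K+n$ plus an even number, so nobody takes one. All players are thus in $s$ at date 1, and have paid $C^*$ by date 2. Hence condition 2 holds if and only if the intended play is the outcome of an equilibrium.

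Suppose that the instance is positive. Let everyone go to $s$, and then to $\mathrm{tgt}$ if the load of $s$ is $n$. Otherwise they go to $m$ and use the punishing profile. A deviation through $s'$ costs at least $K+n+2C>C^*$. Every other deviation also costs more than $C^*$. So condition 2 holds.

### A.2 The game $\mathcal G_2$

Let $R=n+nC+1$, $\Lambda=R+T+n$ and $\Gamma=n\Lambda$. There are $n+\Gamma$ players. Delay the guards of $\mathcal N$ by 3 and multiply its weights by $n$. Then reset the weight of $f$ to $x$. Add $\mathrm{src}$, $\mathrm{tgt}$ and the following vertices.

| Vertex | $u$ | $s$ | $s'$ | $v$ | $v'$ |
|---|---|---|---|---|---|
| Weight | $\Lambda x$ | $x+\Gamma+nC+1$ | $n$ | $\Gamma+R-T-1$ | 1 |

The new edges are:

- $\mathrm{src}\to u$ and $\mathrm{src}\to v$, with guard $[1]$;
- $u\to s$, $u\to s'$ and $v\to v'$, with guard $[2]$;
- $s\to\mathrm{tgt}$, $s\to m$ and $s'\to d$, with guard $[3]$;
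- $v'\to f$ with guard $[T+3]$, and $f\to\mathrm{tgt}$ with guard $[T+4]$.

Crossing $v$ and $v'$ costs $\Gamma+R$. In an *intended play*, $n$ players take the route $u,s,\mathrm{tgt}$, and $\Gamma$ players take the route $v,v',f,\mathrm{tgt}$. Ignoring the unit paid in $\mathrm{src}$, everybody pays $2\Gamma+R$. Let $x_2$ be the social welfare of these plays.

**The intended plays are exactly the optimal ones.** Consider a play with finite social welfare. Let $n_1,n_2,n_3$ be the numbers of players who pass through $s,s',v$ respectively. Write $n_1+n_2=n+\xi$ and $n_2+n_3=\Gamma+\eta$. Then $n_1=n-\eta$, $n_3=\Gamma-\xi$ and $n_2=\xi+\eta$. The payments in $u,s,v,v',f$ total at least
$$\Lambda(n+\xi)^2+(n-\eta)(\Gamma+R-\eta)+(\Gamma-\xi)(\Gamma+R)+(\Gamma+\eta)^2 .$$
This equals
$$(n+\Gamma)(2\Gamma+R)+(\Gamma-R-n)\,n_2+(\Lambda\xi^2+n\xi)+2\eta^2 .$$
Since $\Gamma>R+n$ and $\Lambda>n$, the last three terms are non-negative. They vanish together only if $n_2=\xi=\eta=0$. Going from $s$ to $m$ adds further costs, which proves the claim.

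Hence $x_2=\mathrm{SO}$, and condition 3 holds if and only if some intended play is the outcome of an equilibrium.

**Positive instances.** Let $\Gamma$ players follow the route through $v$ blindly. The other $n$ go through $u$ to $s$, and react to its load as in $\mathcal G_1$. We check all deviations that reach $\mathrm{tgt}$.

- One of the $n$ players who goes through $s'$ pays at least $\Gamma+n+nC+(\Gamma+1)=2\Gamma+R$.
- One of them who goes through $v$, or from $s$ to $m$, pays more than $2\Gamma+R$.
- One of the $\Gamma$ players who goes through $u$ pays $\Gamma+\Lambda$ there, and at least $\Gamma$ in $s$ or $f$. This is at least $2\Gamma+R$.

So condition 3 holds.

### A.3 From equilibria to punishments

Suppose that an intended play of either game is the outcome of an equilibrium $\sigma$. Let $I$ be the set of the $n$ players who pass through $s$.

Suppose that $i\in I$ goes through $s'$ instead, and crosses $\mathcal N$ at an original cost of at most $C-1$. In $\mathcal G_1$ she pays at most $C^*-1$. In $\mathcal G_2$ she pays at most
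$$\Gamma+n+n(C-1)+(\Gamma+n)<2\Gamma+R.$$
So no such deviation exists.

At the date when $i$ is in $s'$, the observations of any other player do not depend on $i$. Let $J\subseteq I$ be the set of players whose strategy answers these observations by moving from $s$ to $m$. If $J$ were empty, the deviator would be alone in $\mathcal N$ before $f$, and could cross it for less than $C$. So $J$ is not empty.

Now let $i$ range over $J$. The players who ever visit $\mathcal N\setminus\{f\}$ are exactly those of $J$.

- If $\sigma$ is local, what they observe there is what they would observe in the punishment instance.
- If $\sigma$ is anonymous, the positions of the players outside $J$ are, by induction on the date, functions of the past load vectors of $J$. So each full load vector can be reconstructed from those of $J$.

In both cases, $\sigma$ induces a profile for $|J|$ players in $\mathcal N$, in the same class, and this profile punishes. The instance is therefore not negative, so it is positive.

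### A.4 The price of anarchy

In $\mathcal G_1$, finitely many trajectories reach $\mathrm{tgt}$, and players who have arrived affect nobody's cost. These trajectories form a finite congestion game, which has a pure equilibrium [Ros73]. This blind profile is an equilibrium in both of our classes.

Write the worst social welfare of an equilibrium as $nK+W$, and the social optimum as $nK+S$. Then $0\le S\le W\le U$, and the instance is positive if and only if $W=U$. Also $S<U$, since one player can cross $\mathcal N$ alone while the others go through $s$.

The price of anarchy is $P=(nK+W)/(nK+S)$, a fraction of polynomial bit length. Binary search with the oracle, followed by continued fractions, finds it exactly. If $P=1$, then $W=S<U$. Otherwise,
$$nK(P-1)=(W-S)-\frac{(W-S)S}{nK+S},$$
and the last fraction lies in $[0,1)$. So $W-S=\lceil nK(P-1)\rceil$ and $S=(W-S)/(P-1)-nK$. This determines $W$. ∎

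## B Proofs of Section 4

### B.1 Proof of Lemma 4

By [CKS81], $\mathcal L$ is decided by a one-tape alternating machine in exponential time. We may assume the following normal form, for some $L=2^{\mathrm{poly}(|w|)}$.

- A computation consists of rows $0,\dots,L$, each of $L$ cells.
- Step $i$ is governed by a bit $\beta_i$, which is existential for even $i$ and universal for odd $i$.
- The symbol in cell $(i+1,j)$ is determined by $\beta_i$ and by the cells $j-1,j,j+1$ of row $i$.
- A computation is accepting if row $L$ contains the accepting state.

Let $\kappa$ be an efficiently computable injection from the triples (row, column, symbol) to an interval $[0,Q-1]$, with $Q$ at most exponential. To *write* a triple is to emit an item of size $2Q+\kappa$. To *read* it is to emit an item of size $Q-\kappa$. Let $N=L(L+1)$ and $M=3Q$.

The controller runs the following procedure.

1. Write all cells of row 0.
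2. For $i=0,\dots,L-1$, first obtain $\beta_i$, by guessing if $i$ is even and by listening if $i$ is odd. Then guess row $i$ from left to right, remembering three symbols at a time. Read each guessed cell, and write each cell of row $i+1$ as computed from the guesses.
3. Guess and read row $L$.
4. Idle until step $\tau$, an exponential bound on the duration of the previous stages. Accept if the guessed row $L$ contains the accepting state and the sizes of all items sum to $NM$.

This uses polynomially many bits, including a step counter. Each step is checked by a polynomial-size circuit. Adding the gate values of this circuit to the state gives the CNF formula $\varphi$.

For property 1, follow a winning existential strategy and guess all rows correctly. Use one bin for each cell. It receives one write and one read of the same triple, of total size $3Q$.

For property 2, consider one run. It has $N$ writes and $N$ reads. Every item is smaller than $M$, so each of the $N$ sets has exactly two items. Two reads total at most $2Q$, so each set has one write and one read. All sizes sum to $NM$, so each set has total exactly $M$. Its write and its read therefore concern the same triple.

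Each cell is written once and read once, so every guess equals the symbol written in that cell. By induction on rows, the run describes a true accepting computation.

Now set $y_t$ to the next universal choice when $q_t$ listens, and to 0 otherwise. Each existential bit depends only on earlier universal choices. This is a winning existential strategy, so $w\in\mathcal L$. ∎

### B.2 Proof of Proposition 5

Every excess is at least $-2Kn$, so a trajectory that visits an expensive vertex does not win. Any other trajectory to $f$ enters $\Delta$ at date 1, and leaves it by calling a test or by taking an exit. Its excess in $\Delta$ is the time spent in $b$, which is less than $K$. For such trajectories we have the following.

- The deviator wins if she spends one time unit in a gate of threshold $r$ and meets fewer than $r$ others. She does not win if at least $r$ others are there throughout her stay.
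- In $W$, she wins if she meets fewer than $N-1$ others, and does not win if she meets at least $N$.
- If she meets exactly $N-1$ others in $W$, she wins if and only if she has spent less than $M$ time units in $b$.

#### If $w\in\mathcal L$, the instance is positive

Fix the policy and the assignment of items from Lemma 4. Players $1,\dots,N$ are the bins, and players $N+1,N+2$ are *spares*. The other $k$ players are *operators*, one for each register. We may assume that the deviator reaches $f$ and avoids expensive vertices. The profile is as follows.

1. Everyone enters $p$ at date 1, and operator $j$ enters $\iota_j$ at date 2. If $\iota_j$ is empty at date 2, that operator is the deviator, and we call her *exposed*. Player $N+1$ then enters $\iota_j$ at date 3 and becomes the operator. The $N+2$ players who remain in $\Delta$, including the deviator, form the *crowd*.
2. Let $y_t=1$ if and only if $a$ is occupied at date $t+3$. At date $t+3$, for $1\le t\le\tau$, the operators hold phase $t\bmod 2$ and the states $q_{t-1},q_t$ given by the policy.
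3. The player to whom an item is assigned is in $a$ at its `door` state, and in $b$ during the item. All other members of the crowd are in $p$. If the vertex that should hold the assigned player is empty, that player is the deviator and is *exposed*. Once the deviator is exposed, in either way, the rest of the crowd stays in $p$.
4. If a test is called, every player in its set $S$ moves through $e$ to $g$ and stays there.
5. If no test is called, operator $j$ enters $Z_j$ at date $T_1+1$. This is possible because the run accepts. If the deviator is not exposed, the spares enter $X$ and the bins enter $W$. If she is exposed, the other $N+1$ members of the crowd send one player to $X$ and $N$ to $W$.

Each decision depends only on the player's name and on past load vectors, so the profile is anonymous.

Suppose that the deviator calls a test. Tests (T1) and (T2) are met by rule 2. Among the other $N+1$ members of the crowd, at most one is outside $p$. That player is in $a$ only at a `door` state, and in $b$ only at a `booth` state. So (T3)–(T5) are met.

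If the current state sets `heard`$_1$, then the previous state listened while $a$ was occupied. Only the deviator can have been in $a$, so she did not call (T6). If the current state sets `heard`$_0$, then $a$ was empty, so she did not call (T7). Thus these two tests are met whenever they are called.

Suppose that she takes an exit. She meets another player in $X$ and in every $Z_j$. If she is exposed or is a spare, she meets $N$ others in $W$. Otherwise she is a bin that has served all its items. She then meets $N-1$ others in $W$, having spent at least $M$ time units in $b$. In no case does she win.

#### If some profile punishes, then $w\in\mathcal L$

Let $\sigma$ be a punishing anonymous profile with $n'\le n$ players, and let $y\in\{0,1\}^\tau$. We define *prescribed positions* $\pi_t$ and load vectors $\ell_t$ together.

At date 0, $\pi_0$ puts everybody in $m$, while $\ell_0$ has one player in $d$ and $n'-1$ in $m$. Let
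$$\pi_{t+1}(j)=\sigma_j(\pi_{\le t}(j),\ell_{\le t}).$$
Call $t$ a *signal date* if $4\le t<T_1$, $y_{t-3}=1$, and $\pi_t$ puts somebody in $p$ and nobody in $a$ or $b$. For $t\ge1$, let $\ell_t$ be the load vector of $\pi_t$, with one unit moved from $p$ to $a$ if $t$ is a signal date.

A player $j$ is *hidden at $t$* if $\pi_t(j)\in\Delta$. The triangle can be entered only at date 1, so $j$ is then hidden at all dates $1,\dots,t$. The *cover* of $j$ starts in $d$ and then follows $\pi(j)$, except that it is in $a$ at signal dates. It is a trajectory, because $a$ is joined to $p$ and $b$ in both directions.

If $j$ is the deviator and follows her cover up to date $t$, then by induction the loads are $\ell_0,\dots,\ell_t$. So at date $t+1$ all other players are at their prescribed positions, whatever she does next.

**Step 1: somebody is hidden at $T_1$.** Otherwise, let $t\ge1$ be the first date with no hidden player. If $t=1$, let any player be the deviator and enter $p$. If $t>1$, let a player hidden at $t-1$ follow her cover and then wait. From date $t$ on she is alone in $\Delta$, so she wins through $X$.

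**Step 2: everybody is in place.** Let $I$ be the set of players hidden at $T_1$. For each $j\in I$, the configuration $\pi_{T_1+1}$ must put at least one other player in $X$, one in each $Z_i$, and $N-1$ in $W$.

The players put in $X$ or $W$ belong to $I$. Taking $j$ among them shows that $X$ receives at least 2 players, and $W$ at least $N$. Since $n'\le N+2+k$, all these bounds are equalities.

The only player put in $Z_i$ is not in $I$, as she would win there. So that player comes from register $i$. Registers are entered by date 3, and neither they nor $\Delta$ can be re-entered. Hence at every date in $[3,T_1]$, $\pi$ puts the $N+2$ players of $I$ in $\Delta$ and one player in each register.

**Step 3: all tests are met.** Let $t\in[4,T_1]$, let $(F,S,r)$ be a test, and let $j\in I$ have her cover in $F$ at date $t-1$. She can call the test at date $t$ and cross $g$ at date $t+2$. By Step 2, any other player in $g$ at date $t+2$ was in $S$ at date $t$. Therefore
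$$\pi_t\text{ puts at least }r\text{ players other than }j\text{ in }S.\tag{1}$$

**Step 4: the registers hold an accepting run.** By (1) for (T2), all registers have the same phase at each date. So their players either all move or all wait. By (T1), each joint move satisfies $\varphi$. The last state sets `accept`, since the player of that register enters its exit. So there are $\tau$ joint moves, one at each date of $[4,T_1]$. Let $q_t(y)$ be the state at date $t+3$. It depends only on $y_0,\dots,y_{t-1}$.

**Step 5: these runs form a policy.** By (T3), some $j\in I$ is prescribed to be in $p$. Applying (1) to this $j$ gives three facts at each date of $[4,T_1]$.

- By (T3), at most one player is prescribed to be in $\{a,b\}$.
- By (T4), nobody is prescribed to be in $a$ unless the state sets `door`.
- By (T5), nobody is prescribed to be in $b$ unless the state sets `booth`.

So if $q_t(y)$ listens, then $t+3$ is a signal date exactly when $y_t=1$. At that date all covers are in $a$ if $y_t=1$, and in $p$ otherwise. By (T7) or (T6) respectively, $q_{t+1}(y)$ sets `heard`$_{y_t}$.

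**Step 6: the bins are covered.** During an item, nobody is prescribed to be in $a$, and $b$ can be entered only from $a$. So at most one player is prescribed to be in $b$ over the whole item. Give the item to that player, if there is one.

Each of the $N$ players put in $W$ would meet exactly $N-1$ others there. Her cover must therefore spend at least $M$ time units in $b$, so her items have total size at least $M$. By Lemma 4, $w\in\mathcal L$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 6

We can treat the two coordinates one after the other. So consider chains of integers $z_0,\dots,z_i$ and $z'_0,\dots,z'_i$ with $z_i=z'_i$. We use induction on $i$, the case $i\le1$ being trivial.

If $z_{i-1}=z'_{i-1}$, apply the induction hypothesis to the prefixes. Otherwise we may assume that $z'_{i-1}=z_{i-1}+1$. Let $u=\lfloor z_{i-1}/2\rfloor$. Both $z_{i-1}$ and $z'_{i-1}$ lie in $2u+\{0,1,2\}$. Moreover $u\le2^{i-1}-2$, so some chain $Y$ ends in $u$ at index $i-2$.

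By induction, the first chain can be transformed into $(Y,z_{i-1},z_i)$, and the second into $(Y,z'_{i-1},z_i)$. These two chains differ in one interior term. ∎

### C.2 Proof of Proposition 7

A trajectory that reaches $f$ can be at a post only at dates in $[n+1,T_1]$. Call it *regular* if it avoids the hub and the rooms, and spends exactly one time unit in each of $x_A$ and $x_B$.

A regular trajectory determines a chain $z_0,\dots,z_{2j-1}$ for some $j\geq 1$. It visits the posts of the letters $\lambda(z_1),\dots,\lambda(z_{2j-2})$, alternately in teams B and A. It then asks a B-question $(\lambda(z_{2j-1}),c)$, where $c$ applies to block $z_{2j-1}$. Finally it asks an A-question that follows this one.

Suppose that each post holds exactly one other player throughout $[n+1,T_1]$. Then a regular trajectory has excess 200 before its exit. So it wins if and only if it meets fewer other players at the exit than the threshold.

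A trajectory that avoids the hub and the rooms must visit both $x_B$ and $x_A$. Hence every irregular trajectory has total excess at least $300-65$, and does not win.

#### If $w\in\mathcal L$, the instance is positive

Let $\alpha$ be an assignment that satisfies all applicable clauses.

At each date $j\in[1,n]$, player $j$ is in $m'$ and the others are in $m$. The load of $m$ reveals whose turn is missed, so everybody learns who the deviator is. The other 130 players occupy the posts in the order of their names, and stay until $T_1$. Each records the dates at which the load of their post is 2.

Each team then enters its first room. Its members transmit their records in turn, one bit per date. The speaker stands in the second room to send 1, and in the first room to send 0. This takes at most $65T_1$ dates.

If the deviator's trajectory is regular, each team now knows its sequence of letters and its question. So B knows the block $z_{2j-1}$ and the clause $c$. If A is asked $(\lambda(z_{2j-1})\cdot\delta,v)$, it knows the point $z=2z_{2j-1}+\delta$. The teams enter the exits as follows.

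- Team B picks a literal of $c$ that is true under $\alpha$. Let $(i,\beta)$ be the exit that falsifies this literal. The team sends one player to each of the other five value exits, and 60 players to $o_B$.
- If A is asked a name $v$ of type $i'$, it sends one player to $(i',1-\alpha(z,v))$ and 64 players to $o_A$.
- If A is asked a value exit, it sends all 65 players to $o'_A$.

Of the exits that the deviator can enter, only $(i,\beta)$ remains to be checked. It falsifies $c$, so she can enter it only after asking for the variable of type $i$ in $c$. That variable has value $1-\beta$, so A occupies $(i,\beta)$. Hence the profile punishes.

#### If some profile punishes, then $w\in\mathcal L$

Take a punishing local profile with $n'\le n$ players, and let player 1 be the deviator.

**Step 1: the other players are pinned.** We claim that each post holds exactly one of them throughout $[n+1,T_1]$, and always the same one, whatever the deviator does.

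An *audit* of a post is a trajectory that enters the hub at date 1, is at that post on some set of dates in $[n+1,T_1]$, and is otherwise in the hub until it leaves for $f$. Suppose that an audit finds nobody at its last visit, and one player at every earlier visit. Its total excess is at most $300(T-1)+100-G<0$, so it wins.

The deviator cannot reach the lobby, so the positions of the others at date $n+1$ do not depend on her trajectory. Audits with a single visit show that all 130 posts are occupied at that date. So $n'=131$, and each post holds one player.

Assume the claim up to date $t<T_1$. The observations of the player at a post depend only on the set $D$ of dates at which the deviator has been there. Suppose that for some $D$ this player leaves at date $t+1$. The player then also leaves against the audit with dates $D\cup\{t+1\}$. No edge joins two posts, so nobody replaces them, and the audit wins. This contradiction proves the claim.

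**Step 2: the teams answer independently.** A pinned player can reach an exit only by entering a room of their team at date $T_1+1$. Against a regular trajectory, the rooms of a team hold only members of that team. By induction on the date, the exits chosen by a team depend only on the dates at which the deviator visited each of its posts.

From now on we use chains $Y=(z_0,\dots,z_{2L-1})$. For $1\le i\le2L-2$, the deviator visits the post of $z_i$ exactly at date $n+2i-1$. The answer of B then depends only on the odd terms and the clause. The answer of A depends only on the even terms and its question.

Let $Y\delta$ denote the chain $Y$ extended by $z_{2L}=2z_{2L-1}+\delta$. For a name $v$ of type $i$, put $\alpha(Y\delta,v)=1$ if A occupies $(i,0)$ when asked $(\lambda(z_{2L}),v)$. Otherwise put $\alpha(Y\delta,v)=0$. This value depends only on $v$ and on the even terms of $Y\delta$.

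**Step 3: team B selects a true literal.** Let $c$ apply to block $z_{2L-1}$. We claim that some literal of $c$ is true when each variable $(\delta,v)$ is given the value $\alpha(Y\delta,v)$. Moreover, this literal can be chosen as a function of $c$ and of the odd terms of $Y$.

Team B must send 60 players to $o_B$, so it leaves some value exit empty. Let $(i,\beta)$ be the first such exit.

Suppose that $(i,\beta)$ does not falsify $c$. The deviator can then ask A the question $(i,\beta)$. Team A cannot both fill $o'_A$ and occupy $(i,\beta)$, so she wins. Hence $(i,\beta)$ falsifies a literal of $c$.

Let the deviator ask for the variable $(\delta,v)$ of this literal. Team A must send 64 players to $o_A$, and its last player to $(i,\beta)$. So $\alpha(Y\delta,v)=1-\beta$, and the literal is true.

**Step 4: the values depend only on the last term.** Let $Y\delta$ and $Y'\delta'$ differ in one interior term. If that term has odd index, the two chains give the same values by Step 2.

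If it has even index, the chains have the same odd terms, and $\delta=\delta'$. Take a name $v^i$ and another copy $v^{i'}$. Apply Step 3 to the clauses $\neg v^i\vee v^{i'}$ and $\neg v^{i'}\vee v^i$ at $\delta$. In each clause, one literal is true for both chains. If $v^i$ had different values for the two chains, then $v^{i'}$ would be both true and false. So the values agree.

By Lemma 6, $\alpha(Y\delta,v)$ depends only on $z_{2L}$ and $v$. It is thus an assignment to the variables of the grid. By Step 3, it satisfies all applicable clauses on the blocks in $[0,2^{2L}-2]^2$, which include $[0,2^L]^2$. Therefore $w\in\mathcal L$. ∎
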